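# A short proof of strong convergence of finite-step relaxed hybrid steepest-descent methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a variational inequality with a Lipschitzian, strongly monotone operator over the fixed point set of a nonexpansive mapping of a real Hilbert space. We give a short, self-contained proof of Y.-C. Lin's strong convergence theorem for the finite-step relaxed hybrid steepest-descent method. A weighted average of the iterates replaces both the estimation of successive differences and the demiclosedness principle. We keep Lin's conditions on the step sizes and on the limits of the relaxation parameters. The further condition that the relaxation parameters have bounded variation is not needed.

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $T:H\to H$ is a nonexpansive mapping whose fixed point set $C$ is nonempty. This set is closed and convex. For an operator $F$ whose domain contains $C$, the variational inequality $\mathrm{VI}(F,C)$ (see [1]) asks for $u^*\in C$ with

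$$\langle F(u^*),v-u^*\rangle\ge 0,\qquad \forall v\in C. \tag{1.1}$$

For any $t>0$, its solutions are the fixed points of $P_C(I-tF)$, where $P_C$ is the metric projection. When $F$ is $\kappa$-Lipschitzian and $\eta$-strongly monotone, Yamada's hybrid steepest-descent method [2] approximates the solution using $T$ instead of $P_C$. Xu and Kim [3] proved its convergence for nonsummable step sizes $\lambda_n\to0$ with $\lambda_n/\lambda_{n+1}\to1$. A relaxed two-step version is due to Zeng and Yao [4]. Lin [5] extended it to any number $m$ of steps, as follows.

**Algorithm 1.1** (see [5]). For $1\le k\le m$, fix $t^{(k)}\in(0,2\eta/\kappa^2)$, $\{\alpha_n^{(k)}\}\subset[0,1)$ and $\{\lambda_n^{(k)}\}\subset(0,1)$. Choose $u_0^{(1)}\in H$. Given $u_n^{(1)}$, put $u_n^{(m+1)}=u_n^{(1)}$ and compute

$$\begin{aligned}
u_n^{(k)}&=\alpha_n^{(k)}u_n^{(1)}+\big(1-\alpha_n^{(k)}\big)\big(I-\lambda_{n+1}^{(k)}t^{(k)}F\big)Tu_n^{(k+1)},\qquad k=m,\dots,2,\\
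u_{n+1}^{(1)}&=\alpha_n^{(1)}u_n^{(1)}+\big(1-\alpha_n^{(1)}\big)\big(I-\lambda_{n+1}^{(1)}t^{(1)}F\big)Tu_n^{(2)}.
\end{aligned} \tag{1.2}$$

Lin's convergence proof [5, Theorem 3.2] follows the route used for one step in [3]. It estimates $\|u_n^{(k)}-u_{n-1}^{(k)}\|$ at every level $k$, deduces the asymptotic regularity $u_n^{(1)}-Tu_n^{(1)}\to0$, and then applies the demiclosedness principle. The difference estimates are the heaviest part of that proof, and they are the reason for the hypothesis

$$\sum_{n=1}^\infty\big|\alpha_n^{(k)}-\alpha_{n-1}^{(k)}\big|<\infty,\qquad 1\le k\le m. \tag{1.3}$$

Simplifications are known in related settings. Haiwen Xu [6] simplified the analysis of a modified relaxed method by changing the parameter conditions. Aoyama and Kimura [7] reduced hybrid steepest descent for a sequence of mappings to an iteration of Halpern type. The theorems they then invoke require either summable variation of the step sizes and mappings, or relaxation parameters bounded away from $0$ and $1$. Asymptotic regularity also remains the starting point in the recent analysis of relaxed Halpern iterations in [8].

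Our proof omits the asymptotic regularity stage altogether. The main error term in the recursion for $\|u_n^{(1)}-u^*\|^2$ is an affine function of the iterate, so it only has to be controlled at a weighted average of the iterates. A few lines show that the weak cluster points of these averages lie in $C$.

That last argument is Baillon's [9], extended to general weights by Brézis and Browder [10]. We adapt it to an approximate orbit and prove what we need. The closest use of averaging known to us is by Shioji and Takahashi [11]. They bound the corresponding error term for Halpern's iteration under Banach limits, and then use successive differences to pass to an upper limit. The point of this paper is that, with the weights of the recursion itself, an averaged bound already suffices. We obtain Lin's theorem for every $m$ under its remaining hypotheses, without (1.3).

## 2. Preliminaries

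We use two basic facts about the weak topology: bounded sequences in $H$ have weakly convergent subsequences, and continuous affine functions $H\to\mathbb R$ are weakly continuous. We also need a form of a well-known lemma on recursive inequalities (compare [12]) in which $s_n$ may have either sign.

**Lemma 2.1.** *Let $\{\gamma_n\}\subset(0,1)$ satisfy $\sum_n\gamma_n=\infty$, and let $\{s_n\}$ be a real sequence with*

$$s_{n+1}\le(1-\gamma_n)s_n+o(\gamma_n). \tag{2.1}$$

*Then $\limsup_{n\to\infty}s_n\le0$.*

*Proof.* Given $\varepsilon>0$, there is $N$ such that $s_{n+1}-\varepsilon\le(1-\gamma_n)(s_n-\varepsilon)$ for $n\ge N$. Hence $s_n-\varepsilon\le(s_N-\varepsilon)\prod_{j=N}^{n-1}(1-\gamma_j)$, and the product tends to $0$. ∎

## 3. Convergence theorem

Let $C\subseteq D\subseteq H$, and let $F:D\to H$ satisfy, for some $\kappa,\eta>0$,

$$\|Fx-Fy\|\le\kappa\|x-y\|,\qquad \langle Fx-Fy,x-y\rangle\ge\eta\|x-y\|^2,\qquad\forall x,y\in D. \tag{3.1}$$

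Algorithm 1.1 is *well defined* when all the points $Tu_n^{(k)}$ at which it evaluates $F$ lie in $D$. This is automatic if $T(H)\subseteq D$; see also Remark 3.4.

Since $0<t^{(k)}<2\eta/\kappa^2$, we can fix $\tau\in(0,1)$ such that

$$1-2\eta t^{(k)}+\big(\kappa t^{(k)}\big)^2\le(1-\tau)^2,\qquad 1\le k\le m.$$

**Lemma 3.1** (compare [2]). *For $0<\lambda\le1$ and $1\le k\le m$, the mapping $I-\lambda t^{(k)}F$ is $(1-\lambda\tau)$-Lipschitzian on $D$.*

*Proof.* Write $t=t^{(k)}$. Expanding the square and using (3.1) gives

$$\|x-y-t(Fx-Fy)\|^2\le(1-2\eta t+\kappa^2t^2)\|x-y\|^2\le(1-\tau)^2\|x-y\|^2 .$$

Now use $I-\lambda tF=(1-\lambda)I+\lambda(I-tF)$. ∎

In particular, $P_C(I-t^{(1)}F)$ is a contraction of $C$, so $\mathrm{VI}(F,C)$ has exactly one solution $u^*$.

**Theorem 3.2.** *Let $T:H\to H$ be nonexpansive with $C=\mathrm{Fix}(T)\ne\emptyset$, and let $F$ satisfy (3.1) on a set $D\supseteq C$. Suppose that Algorithm 1.1 is well defined and that*

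(i) *$\alpha_n^{(1)}\to0$, and $\alpha_n^{(k)}\to1$ for $2\le k\le m$;*

(ii) *$\lambda_n^{(1)}\to0$, $\ \lambda_n^{(1)}/\lambda_{n+1}^{(1)}\to1$, and $\sum_n\lambda_n^{(1)}=\infty$;*

(iii) *$\lambda_n^{(k)}\le\lambda_n^{(1)}$ for $2\le k\le m$ and $n\ge1$.*

*Then, for each $k=1,\dots,m$, the sequence $\{u_n^{(k)}\}$ converges strongly to the solution $u^*$ of $\mathrm{VI}(F,C)$.*

*Proof.* Put

$$d_n^{(k)}=\|u_n^{(k)}-u^*\|,\qquad \gamma_n^{(k)}=\tau\big(1-\alpha_n^{(k)}\big)\lambda_{n+1}^{(k)},\qquad w^{(k)}=-\frac{t^{(k)}}{\tau}F(u^*).$$

For $k=1$ we drop the superscript from these three symbols, and we write $x_n=u_n^{(1)}$. Then $\gamma_n\in(0,1)$, and (i)–(iii) give

$$\gamma_n\to0,\qquad \frac{\gamma_{n+1}}{\gamma_n}\to1,\qquad \sum_n\gamma_n=\infty,\qquad \gamma_n^{(k)}=o(\gamma_n)\quad(2\le k\le m). \tag{3.2}$$

*Step 1. We have*

$$d_n^{(k)}\le d_n+o(\gamma_n),\qquad 2\le k\le m+1, \tag{3.3}$$

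$$\|x_{n+1}-u^*-\gamma_nw\|\le(1-\gamma_n)d_n+o(\gamma_n). \tag{3.4}$$

Let $R_n^{(k)}$ be the right-hand side of (1.2) at level $k$. Replacing both $u_n^{(1)}$ and $u_n^{(k+1)}$ in it by $u^*=Tu^*$ yields $u^*+\gamma_n^{(k)}w^{(k)}$. Therefore, by Lemma 3.1 and the nonexpansiveness of $T$,

$$\begin{aligned}
\big\|R_n^{(k)}-u^*-\gamma_n^{(k)}w^{(k)}\big\|
&\le\alpha_n^{(k)}d_n+\big(1-\alpha_n^{(k)}\big)\big(1-\tau\lambda_{n+1}^{(k)}\big)d_n^{(k+1)}\\
&\le\big(1-\gamma_n^{(k)}\big)\max\big\{d_n,d_n^{(k+1)}\big\}.
\end{aligned}$$

For $k\ge2$, this and (3.2) give $d_n^{(k)}\le\max\{d_n,d_n^{(k+1)}\}+o(\gamma_n)$. Descending from $d_n^{(m+1)}=d_n$ proves (3.3). The case $k=1$ then gives (3.4).

*Step 2. The iterates are bounded, and $x_{n+1}-Tx_n\to0$.*

By (3.4), the sequence $s_n=d_n-\|w\|$ satisfies (2.1), so $\{d_n\}$ is bounded by Lemma 2.1. By (3.3) and Lipschitz continuity, the sequences $\{u_n^{(k)}\}$, $\{Tu_n^{(k)}\}$ and $\{F(Tu_n^{(k)})\}$ are bounded too.

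In (1.2), the limits $\alpha_n^{(1)}\to0$ and $\lambda_n^{(1)}\to0$ now give $x_{n+1}-Tu_n^{(2)}\to0$. Likewise $\alpha_n^{(2)}\to1$ gives $u_n^{(2)}-x_n\to0$ (this difference is zero if $m=1$). The claim follows because $T$ is nonexpansive.

*Step 3. Every weak cluster point $z$ of the averages*

$$v_0=x_0,\qquad v_{n+1}=(1-\gamma_n)v_n+\gamma_nx_{n+1} \tag{3.5}$$

*belongs to $C$.*

Put $b_n=\|x_n-z\|^2$ and $h(x)=\|x-Tz\|^2-\|x-z\|^2$. The terms $\|x\|^2$ cancel, so $h$ is continuous and affine. By Step 2, $\{b_n\}$ is bounded and

$$h(x_{n+1})=\|Tx_n-Tz\|^2-b_{n+1}+o(1)\le b_n-b_{n+1}+o(1).$$

Take $s_n=h(v_n)+\gamma_nb_n$. Since $h$ is affine, (3.5) and (3.2) give

$$\begin{aligned}
s_{n+1}-(1-\gamma_n)s_n&=\gamma_nh(x_{n+1})+\gamma_{n+1}b_{n+1}-(1-\gamma_n)\gamma_nb_n\\
&\le(\gamma_{n+1}-\gamma_n)b_{n+1}+\gamma_n^2b_n+o(\gamma_n)=o(\gamma_n).
\end{aligned}$$

By the weak continuity of $h$ and Lemma 2.1,

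$$\|z-Tz\|^2=h(z)\le\limsup_{n\to\infty}h(v_n)\le\limsup_{n\to\infty}s_n\le0 .$$

*Step 4. The iterates converge strongly to $u^*$.*

Squaring (3.4) and using the boundedness of $\{d_n\}$, we get

$$d_{n+1}^2-2\gamma_n\langle w,x_{n+1}-u^*\rangle\le(1-\gamma_n)d_n^2+o(\gamma_n).$$

By (3.5), this says that $s_n=d_n^2-2\langle w,v_n-u^*\rangle$ satisfies (2.1). Hence

$$\limsup_{n\to\infty}d_n^2\le2\limsup_{n\to\infty}\langle w,v_n-u^*\rangle. \tag{3.6}$$

The $v_n$ are convex combinations of the $x_j$, so they are bounded. The right-hand side of (3.6) therefore equals $2\langle w,z-u^*\rangle$ for some weak cluster point $z$ of $\{v_n\}$. By Step 3, $z\in C$. Since $w$ is a positive multiple of $-F(u^*)$, (1.1) gives $\langle w,z-u^*\rangle\le0$. Thus $d_n\to0$, and (3.3) gives $d_n^{(k)}\to0$ for every $k$. ∎

**Remark 3.3.** Conditions (i)–(iii) above are conditions (ii)–(iv) of [5, Theorem 3.2]. Its remaining condition is (1.3), which we did not use. Dropping it admits more parameters: for example, $\alpha_n^{(1)}=(1+(-1)^n)/(n+3)$ tends to $0$ but violates (1.3).

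**Remark 3.4.** The statement in [5] takes $F:C\to H$, while the contraction estimate in its proof uses (3.1) on $T(H)$. Theorem 3.2 covers both readings. For the first, take $D=C$; the theorem then applies whenever the iterates exist. For the second, take $D=T(H)$ or $D=H$.

One cannot evaluate $F$ outside $C$ while assuming (3.1) only on $C$. Indeed, let $H=\mathbb R$ and $T=F=-I$, so that (3.1) holds on $C=\{0\}$ with $\kappa=\eta=1$. For $m=1$, $t^{(1)}=1$ and $\alpha_n^{(1)}=0$, the iteration is $x_{n+1}=-(1+\lambda_{n+1}^{(1)})x_n$, which diverges whenever $x_0\ne0$.

## References

[1] D. Kinderlehrer and G. Stampacchia, *An Introduction to Variational Inequalities and Their Applications*, Academic Press, New York, 1980.

[2] I. Yamada, "The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings," in *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, pp. 473–504, North-Holland, Amsterdam, 2001.

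[3] H.-K. Xu and T. H. Kim, "Convergence of hybrid steepest-descent methods for variational inequalities," *Journal of Optimization Theory and Applications*, vol. 119, pp. 185–201, 2003.

[4] L. C. Zeng and J.-C. Yao, "Two step relaxed hybrid steepest-descent methods for variational inequalities," *Applied Mathematics and Mechanics*, as cited in [5].

[5] Y.-C. Lin, "Finite-step relaxed hybrid steepest-descent methods for variational inequalities," *Journal of Inequalities and Applications*, vol. 2008, Article ID 598632, 2008.

[6] Haiwen Xu, "Efficient implementation of a modified and relaxed hybrid steepest-descent method for a type of variational inequality," *Journal of Inequalities and Applications*, vol. 2012, article 93, 2012.

[7] K. Aoyama and Y. Kimura, "A note on the hybrid steepest descent methods," arXiv:1101.0881, 2011.

[8] N. Dumitru and L. Leuştean, "Rates of metastability for a generalization of the Halpern iteration," arXiv:2611.27798, 2026.

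[9] J.-B. Baillon, "Un théorème de type ergodique pour les contractions non linéaires dans un espace de Hilbert," *Comptes Rendus de l'Académie des Sciences de Paris, Série A-B*, vol. 280, pp. A1511–A1514, 1975.

[10] H. Brézis and F. E. Browder, "Nonlinear ergodic theorems," *Bulletin of the American Mathematical Society*, vol. 82, no. 6, pp. 959–961, 1976.

[11] N. Shioji and W. Takahashi, "Strong convergence of approximated sequences for nonexpansive mappings in Banach spaces," *Proceedings of the American Mathematical Society*, vol. 125, pp. 3641–3645, 1997.

[12] H.-K. Xu, "Iterative algorithms for nonlinear operators," *Journal of the London Mathematical Society*, vol. 66, no. 1, pp. 240–256, 2002.
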